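\documentclass[conference,letterpaper,onecolumn]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\x}{\bm{x}}
\newcommand{\z}{\bm{z}}
\newcommand{\w}{\bm{w}}
\newcommand{\tx}{\widetilde{\bm{x}}}
\newcommand{\tz}{\widetilde{\bm{z}}}
\newcommand{\ty}{\widetilde{y}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\mup}{\phi_{\mathrm{mup}}}
\newcommand{\hL}{\widehat{L}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\hp}{\widehat{p}}
\newcommand{\err}{\operatorname{err}}
\newcommand{\Av}{\operatorname{Av}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\done}{\hfill$\square$}

\begin{document}
\title{Mixup Learning Beyond the Kernel Barrier}
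\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kernel machines are often chosen when examples are scarce, and recent algorithms train them efficiently on mixup data. It has remained unclear whether the synthetic examples achieve anything that a better kernel could not. We prove that they do. Every fixed kernel needs $\Omega(d^k)$ examples to approximate $k$-sparse parities on the $d$-dimensional cube in mean square. We show that ordinary mixup, with a polynomial or wide RBF kernel and the cross entropy loss, needs only $\widetilde O(d^{\lceil k/2\rceil})$ real examples when a vanishing fraction of the inputs carries label-independent impulse noise. Mixing $q$ examples at a time needs $\widetilde O(d^{\lceil k/q\rceil})$. When $q$ divides $k$, this is optimal among permutation-invariant kernels up to logarithms, and so is the number of synthetic examples used. The reason is that intermediate labels impose an $\ell_1$ penalty, which yields a distribution-free oracle inequality for sparse polynomials. With the squared loss, the $\Omega(d^k)$ barrier remains. Finally, with a designed kernel and no noise, mixup learns every Boolean concept class from a number of real examples linear in its VC dimension, provided neither label is rare. For some classes this is exponentially fewer than any fixed kernel needs without augmentation.
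\end{abstract}

\section{Introduction}
Learning in a reproducing kernel Hilbert space (RKHS) is a convex problem, but this convenience has a statistical price. A predictor trained on $n$ examples lies in an $n$-dimensional space that is fixed before the labels are seen. Consequently, learning $M$ orthogonal targets requires $\Omega(M)$ examples, although $O(\log M)$ examples identify the target~\cite{kamath,hsu}. We call this the \emph{kernel barrier}.

Mixup~\cite{mixup} enlarges a dataset with convex combinations of its examples. Mochida et al.~\cite{mochida} and Obi et al.~\cite{obi} developed dual algorithms for the resulting problem in RKHS, with the aim of compensating for a shortage of data. Obi et al.\ observed better predictions even though the kernel width and the regularization constant were tuned by cross-validation. Their work raises a basic question: \emph{how many real examples can mixup replace in a kernel machine?}

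In this paper, we show that the objective minimized in~\cite{obi} can break the kernel barrier, and we determine by how much. For sparse parities with rare impulse noise, pairwise mixup with a standard kernel makes $n$ real examples worth about $n^2$, and $q$-wise mixup makes them worth about $n^q$. No permutation-invariant kernel does better (Table~\ref{tab}). For instance, the XOR of two unknown coordinates is learned from $O(d\log^2d)$ real examples, against $\Omega(d^2)$ without mixup on the same distribution. If the kernel may be designed, the saving becomes exponential. Both results come from combining intermediate labels with a non-quadratic loss, which is also the source of the difficulty in the dual problem of~\cite{obi}.

Section~\ref{s:related} discusses earlier work, and Section~\ref{s:primal} sets up the problem. Section~\ref{s:barrier} gives the lower bounds. Sections~\ref{s:standard} and~\ref{s:designed} overcome the barrier with standard and designed kernels, respectively, and Section~\ref{s:concl} concludes. All proofs are in the appendices.

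\begin{table}[ht]
\centering
\caption{Real examples needed to learn $k$-sparse parities in mean square (noise level $\rho=1/\log d$, and $q$ divides $k$).\label{tab}}
\begin{tabular}{|lll|c|l|}
\hline
Augmentation & Kernel & Loss & Real examples & \\
\hline
none & any fixed & any & $\Omega(d^k)$ & known~\cite{kamath,hsu}\\
$q$-wise mixup & any fixed & squared & $\Omega(d^k)$ & Theorem~\ref{t:lower}\\
$q$-wise mixup & permutation-invariant & any & $\Omega(d^{k/q})$ & Theorem~\ref{t:lower}\\
$q$-wise mixup & polynomial or RBF & BCE or smoothed hinge & $\widetilde O(d^{k/q})$ & Theorem~\ref{t:parity}\\
\hline
\end{tabular}
\end{table}

\section{Related Work}\label{s:related}
Augmentation in kernel methods is commonly explained as a change of kernel. Dao et al.~\cite{dao} approximate it by feature averaging and a variance penalty. Mei et al.~\cite{mei} relate augmentation by a group to an invariant kernel and quantify its gain. Taylor expansions similarly describe mixup through quadratic regularizers~\cite{carratino,lzhang}. A label-independent change of kernel, however, stays behind the barrier. Provable benefits of mixup are known for linear classifiers on Gaussian classes~\cite{oh} and for neural networks on multi-view data~\cite{zou}. Those results compare a model with the same model trained without mixup, whereas we compare with all kernels at once.

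Dimension bounds for kernel methods go back to Ben-David et al.~\cite{bendavid}, and we use the mean-square form found in~\cite{kamath,hsu}. Neural networks are known to overcome such bounds on suitable distributions~\cite{allenzhu,daniely}. To our knowledge, this had not been shown for a kernel machine trained with mixup.

The closest idea to our mechanism is due to Weston et al.~\cite{universum}, who observed that hand-picked ``Universum'' points can make an SVM emulate an $\ell_1$ regularizer. It is also known that $\ell_1$ regularization with one feature per hypothesis learns any finite class; see the remark in~\cite{kamath}. Ma et al.~\cite{ma} built a mixup prior directly into a non-Hilbertian norm. We leave the RKHS norm unchanged and prove that mixup itself generates the points that impose the penalty, from far fewer real examples than there are coefficients to penalize.

\section{Primal problem}\label{s:primal}
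Let $(\x_1,y_1),\dots,(\x_n,y_n)\in\bR^d\times\{\pm1\}$ be i.i.d.\ \emph{real} examples. Fix an integer $q\ge2$ and a number $a>0$. A \emph{draw} consists of a uniformly chosen ordered tuple of $q$ distinct real examples $(\x_{(l)},y_{(l)})_{l\in[q]}$ and independent weights $\eta\sim\mathrm{Dirichlet}(a,\dots,a)$. It produces the \emph{synthetic} example
\[
\tx=\sum_l\eta_l\x_{(l)},\qquad \ty=\sum_l\eta_ly_{(l)}.
\]
The case $q=2$ is ordinary mixup with a $\mathrm{Beta}(a,a)$ weight. Given the real data, we make $N$ independent draws and minimize the objective of~\cite{obi} over the RKHS of a kernel $\kappa$:
\[
R[f]:=\frac\lambda2\|f\|_\kappa^2+\hL(f),\qquad
\hL(f):=\frac1N\sum_{r=1}^N\mup(f(\tx_r);\ty_r),\qquad
\mup(s;y):=\frac{1+y}2\phi_0(s)+\frac{1-y}2\phi_0(-s).
\]
A function $\hf$ is a \emph{$\rho$-minimizer} if $R[\hf]\le\min R+\rho$.

We call $\phi_0$ \emph{admissible} if it is convex, nonincreasing, $1$-Lipschitz and differentiable at $0$, and if $\phi_0(0)>0=\inf\phi_0$. The binary cross entropy (BCE), hinge and smoothed hinge losses are admissible (Appendix~\ref{a:facts}). The quadratic hinge loss is not. For an admissible loss, put $\mu:=-\phi_0'(0)>0$. Then $\phi_0(s)\ge\mu\max\{0,-s\}$, and hence
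\begin{equation}\label{e:coercive}
\mup(s;y)\ge\frac\mu2(1-|y|)\,|s|.
\end{equation}
An intermediate label therefore charges for the absolute value of the prediction.

Clean examples $(\z,y)$ follow a distribution $D$ on $[-1,1]^d\times\{\pm1\}$. Throughout, each label has probability at least a constant $b>0$. The error rate is $\err(f):=\bP_D[yf(\z)\le0]$.

In Sections~\ref{s:barrier} and~\ref{s:standard}, the observed input $\x$ is $\z$ subject to \emph{impulse noise of level $\rho\in[0,1]$}. Independently of everything else, each coordinate is replaced with probability $\pi:=\rho/d$ by a \emph{spike} $d\cdot u$, where the amplitude $u$ is uniform on $[-1,1]$. This is an instance of cellwise contamination~\cite{alqallaf}. The noise carries no information about the target. It affects an example with probability at most $\rho$, so error rates on clean and noisy test inputs differ by at most $\rho$.

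We assume $d\ge2$. The symbols $c$ and $C$ denote positive constants that may change between occurrences. Unless stated otherwise, they depend only on $q,a,b,\phi_0$ and a fixed degree $k\ge1$.

\section{Na\"{\i}ve kernel learning and its barrier}\label{s:barrier}
For $S\subseteq[d]$ with $|S|=k$, let $\chi_S(\z):=\prod_{s\in S}z_s$. Let $D_S$ be the distribution in which $\z$ is uniform on $\{\pm1\}^d$ and $y=\chi_S(\z)$. Different losses produce scores on different scales, so we measure the mean squared error after the best rescaling:
\[
\cE_S(f):=\min_{t\in\bR}\bE_{D_S}\big[(tf(\z)-y)^2\big]\in[0,1].
\]
We call a kernel \emph{fixed} if it is chosen without the labels and without $S$. It may depend on all the inputs. A kernel is \emph{permutation-invariant} if it is unchanged when the same permutation is applied to the coordinates of both arguments. All radial and dot-product kernels have this property.

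\begin{theorem}\label{t:lower}
Let $S$ be uniform among the $M:=\binom dk$ sets of size $k$, let $D=D_S$, and let $\rho\in[0,1]$ and $N\ge0$. Let $f$ be any linear combination of the functions $\kappa(\x_i,\cdot)$ and $\kappa(\tx_r,\cdot)$, with coefficients that may depend on $S$.
\begin{enumerate}
\item[(i)] If $\kappa$ is fixed, then $\bE[\cE_S(f)]\ge1-(n+N)/M$.
\item[(ii)] If $\kappa$ is fixed and is a polynomial of degree at most $j$ in each argument, then
$\bE[\err(f)]\ge2^{-k-1}9^{-j}-2^{k+2}\binom jk(n+N)/M$.
\item[(iii)] If $\kappa$ and $\lambda>0$ are fixed and $f$ minimizes $R$ with $\phi_0(s)=(1-s)^2$, then $\bE[\cE_S(f)]\ge1-n/M$, however large $N$ is.
\item[(iv)] If $\kappa$ is permutation-invariant, then $\bE[\cE_S(f)]\ge1-C\min\{n^q,\,n+N\}/M$, even if $\kappa$ is chosen with knowledge of $S$.
\end{enumerate}
\end{theorem}

Part (i) is the known dimension argument~\cite{kamath,hsu}, and its case $N=0$ is the kernel barrier. Part (ii) is a counterpart for the error rate of polynomial kernels. Part (iii) says that mixup does not remove the barrier for kernel ridge regression. With $N=0$, part (iv) shows that tuning the kernel width does not remove it either. For large $N$, part (iv) leaves open the possibility that about $d^{k/q}$ real examples suffice. The next section shows that they do.

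\section{Standard kernel approach}\label{s:standard}
Let $\cP_k$ be the space of polynomials $p(\x)=\sum_{|\gamma|\le k}p_\gamma\x^\gamma$ on $\bR^d$, where $\gamma$ is a multi-index. Define
\[
\|p\|_*:=\sum_\gamma v_\gamma|p_\gamma|,\qquad v_\gamma:=d^{|\gamma|-|\supp\gamma|}\ge1 .
\]
For a multilinear polynomial, this is the $\ell_1$ norm of the coefficients. Throughout this section, $\phi_0$ is admissible and
\begin{equation}\label{e:sizes}
d^{-1/(2k+1)}\le\rho\le1,\qquad n\ge C(d/\rho)^{\lceil k/q\rceil}\log d,\qquad N\ge C(d/\rho)^k\log d
\end{equation}
for a sufficiently large constant $C$. The following lemma is the main step.

\begin{lemma}\label{l:penalty}
For every $D$, with probability at least $1-1/d$,
\[
\hL(p)\ge c\rho^k\|p\|_*\qquad\text{for all }p\in\cP_k .
\]
\end{lemma}

To see why, suppose that $q$ divides $k$. The real sample contains every pattern of $k/q$ spikes, although it may contain very few of the patterns of $k$ spikes. Mixing $q$ examples produces all of the latter. Each has frequency about $(\rho/d)^k$ and magnifies the corresponding monomial by about $d^k$. By \eqref{e:coercive}, its coefficient is then charged in proportion to its absolute value. The proof shows that the other coefficients cannot cancel this charge, even though the draws share a small set of real examples.

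We use either of two kernels, with the stated regularization constant:
\begin{equation}\label{e:kernels}
\begin{aligned}
\kappa(\x,\x')&=(1+\langle\x,\x'\rangle)^k, &\lambda&=\rho;\\
\kappa(\x,\x')&=\exp\big(-\|\x-\x'\|^2/(2\sigma^2)\big)\ \text{ with }\sigma\ge d^{2k+2},\qquad&\lambda&=\rho\sigma^{-2k}.
\end{aligned}
\end{equation}
Let $\hf$ be any $\rho$-minimizer of $R$. Let $L(f):=\bE[\mup(f(\tz);\ty)]$ be the population mixup risk, in which $(\tz,\ty)$ mixes $q$ independent clean examples from $D$.

\begin{theorem}\label{t:oracle}
For every $D$, every $g\in\cP_k$ and every $\delta\in(0,1)$, with probability at least $1-\delta-1/d$,
\[
L(\hf)\le L(g)+C\rho\,(1+\|g\|_*)^2/\delta .
\]
\end{theorem}

Thus the kernel machine competes with all polynomials of bounded $\|\cdot\|_*$ norm, although $n$ may be far below $\dim\cP_k$. For parities, this gives recovery of the target for every value of the mixing parameter.

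\begin{theorem}\label{t:parity}
Let $D=D_S$, let $\phi_0$ be the BCE or smoothed hinge loss, and let $a>0$ be arbitrary. There is a constant $c_\star>0$ such that, if $\rho\le c\delta$, then with probability at least $1-\delta-1/d$,
\[
\bE_{D_S}\big[(\hf(\z)-c_\star y)^2\big]\le C\rho/\delta .
\]
In particular, both $\cE_S(\hf)$ and $\err(\hf)$ are at most $C\rho/\delta$.
\end{theorem}

Take $\rho=1/\log d$ and $\delta=\sqrt\rho$. The observed inputs are then within total variation distance $o(1)$ of the uniform distribution on the cube. Theorem~\ref{t:parity} gives $\bE[\cE_S(\hf)]\to0$ with $n=\widetilde O(d^{\lceil k/q\rceil})$ and $N=\widetilde O(d^k)$. For $k\ge2$, every fixed kernel has $\bE[\cE_S(f)]\to1$ on the same real data without mixup. When $q$ divides $k$, Theorem~\ref{t:lower}(iv) shows that neither $n$ nor $N$ can be reduced by more than logarithmic factors with a permutation-invariant kernel.

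For general targets, mixup introduces a bias. A small constant mixing parameter controls it.

\begin{theorem}\label{t:margin}
For all $B\ge1$ and $\epsilon,\delta\in(0,1)$, there are $a>0$ and $\rho_0>0$, independent of $d$, with the following property. Suppose that $\rho\le\rho_0$, and that some $g\in\cP_k$ with $\|g\|_*\le B$ satisfies $yg(\z)\ge1$ almost surely under $D$. Then $\err(\hf)\le\epsilon$ with probability at least $1-\delta-1/d$.
\end{theorem}

With $B=2^k$, this covers every Boolean function of $k$ coordinates and every decision tree of depth $k$, under any input distribution on the cube for which neither label is rare. It includes the hinge loss, and hence the mixup SVM.

For the smooth losses, a $\rho$-minimizer can be found with linearly convergent dual solvers~\cite{obi,sdca}. With the smallest permitted $n$, $N$ and $\sigma$, this takes expected time polynomial in $d$. The real examples may also be kept in the training set, as in~\cite{obi}, provided $N\ge n/\rho$ (Appendix~\ref{a:oracle}).

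\section{Designed kernel approach}\label{s:designed}
The limit $n^q$ in Theorem~\ref{t:lower}(iv) arises because a permutation-invariant kernel obtains only a few useful directions from each tuple. A general kernel can use the continuous mixing weight to obtain arbitrarily many. This removes both the limit and the need for noise. In this section, $q=2$, the parameter $a>0$ is arbitrary, $\phi_0$ is admissible, and the real examples are drawn from $D$ without noise.

Let $\cC$ be a class of functions $\{\pm1\}^d\to\{\pm1\}$, and let $\cG$ consist of $\cC$ and the constant function $1$. For a parameter $\rho\in(0,1/2]$, choose $\tau$ with $\bP[|\eta_1-\eta_2|<\tau]=\rho$. Split $[0,\tau)$ into intervals $(I_h)_{h\in\cG}$, each containing $|\eta_1-\eta_2|$ with probability $\rho/|\cG|$. With $t(\x):=\min_s|x_s|$, define
\begin{equation}\label{e:designed}
\kappa(\x,\x'):=\sum_{h\in\cG}\Phi_h(\x)\Phi_h(\x'),\qquad
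\Phi_h(\x):=\begin{cases}h(\operatorname{sign}\x)&\text{if }t(\x)\ge\tau,\\ |\cG|\cdot\mathbf 1[t(\x)\in I_h]&\text{otherwise.}\end{cases}
\end{equation}
The second case never occurs for a real example. It occurs only near the midpoint of two distinct vertices of the cube.

\begin{theorem}\label{t:vc}
(i) Let $\cC$ have VC dimension $V\ge1$, and let $\epsilon,\delta\in(0,1)$. Use the kernel \eqref{e:designed} with $\lambda=\rho=c\epsilon\delta$, and suppose that
\[
n\ge CV/(\epsilon\delta)^4,\qquad N\ge C|\cC|\log(2|\cC|)/(\epsilon\delta)^4 .
\]
Let $D$ be any distribution on the cube that is labeled by a member of $\cC$ and gives each label probability at least $b$. Then, with probability at least $1-\delta$, every $\rho$-minimizer $\hf$ satisfies $\err(\hf)\le\epsilon$.

(ii) For all large $d$, there is a family of $2^d$ targets, hence of VC dimension at most $d$, with the following property. Suppose that the inputs are uniform on the cube, the kernel is chosen without the labels or the target, and $n\le c2^d$. Then every rule that outputs an element of the span of $\kappa(\x_1,\cdot),\dots,\kappa(\x_n,\cdot)$ has expected error rate at least $0.49$ on a uniformly random target from the family.
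\end{theorem}

For this family, mixup reduces the number of real examples from $\Omega(2^d)$ to $O(d)$, with both sides measured by the error rate. Part (ii) is a standard counting argument in the manner of~\cite{bendavid}.

\section{Conclusions}\label{s:concl}
Mixup in RKHS can do more than any fixed kernel can do on the original sample. Under a Lipschitz loss, its intermediate labels can impose an $\ell_1$ penalty, so that a convex kernel machine selects features. For sparse parities with rare impulse noise, $\widetilde\Theta(d^{k/q})$ real examples are necessary and sufficient with permutation-invariant kernels when $q$ divides $k$. With a designed kernel, a number linear in the VC dimension suffices.

These results establish what mixup can achieve, and they do not assert a gain on every dataset. The guarantees for standard kernels rely on large spikes and, for the RBF kernel, on a very large width. The designed kernel depends on the concept class. The saving is in real examples, since Theorem~\ref{t:lower}(i) still applies to the augmented dataset. It remains to find the exact exponent when $q$ does not divide $k$, and to determine how light the tails of the inputs can be.

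\begin{thebibliography}{99}
\bibitem{kamath} P. Kamath, O. Montasser, and N. Srebro, ``Approximate is good enough: Probabilistic variants of dimensional and margin complexity,'' in \emph{COLT}, 2020, arXiv:2003.04180.
\bibitem{hsu} D. Hsu, ``Dimension lower bounds for linear approaches to function approximation,'' manuscript, 2021.
\bibitem{mixup} H. Zhang, M. Cisse, Y. N. Dauphin, and D. Lopez-Paz, ``mixup: Beyond empirical risk minimization,'' in \emph{ICLR}, 2018.
\bibitem{mochida} R. Mochida, M. Nakajima, H. Ono, T. Ando, and T. Kato, ``Mixup SVM learning for compound toxicity prediction using human pluripotent stem cells,'' \emph{IEICE Trans. Inf. Syst.}, vol. E107.D, no. 12, 2024.
\bibitem{obi} G. Obi, A. Saito, Y. Sasaki, and T. Kato, ``Linearly convergent mixup learning,'' arXiv:2501.07794, 2025.
\bibitem{dao} T. Dao, A. Gu, A. Ratner, V. Smith, C. De Sa, and C. R\'e, ``A kernel theory of modern data augmentation,'' in \emph{ICML}, 2019.
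\bibitem{mei} S. Mei, T. Misiakiewicz, and A. Montanari, ``Learning with invariances in random features and kernel models,'' in \emph{COLT}, 2021.
\bibitem{carratino} L. Carratino, M. Ciss\'e, R. Jenatton, and J.-P. Vert, ``On mixup regularization,'' \emph{J. Mach. Learn. Res.}, vol. 23, 2022.
\bibitem{lzhang} L. Zhang, Z. Deng, K. Kawaguchi, A. Ghorbani, and J. Zou, ``How does mixup help with robustness and generalization?'' in \emph{ICLR}, 2021.
\bibitem{oh} J. Oh and C. Yun, ``Provable benefit of mixup for finding optimal decision boundaries,'' in \emph{ICML}, 2023, arXiv:2306.00267.
\bibitem{zou} D. Zou, Y. Cao, Y. Li, and Q. Gu, ``The benefits of mixup for feature learning,'' in \emph{ICML}, 2023, arXiv:2303.08433.
\bibitem{bendavid} S. Ben-David, N. Eiron, and H. U. Simon, ``Limitations of learning via embeddings in Euclidean half spaces,'' \emph{J. Mach. Learn. Res.}, vol. 3, 2002.
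\bibitem{allenzhu} Z. Allen-Zhu and Y. Li, ``What can ResNet learn efficiently, going beyond kernels?'' in \emph{NeurIPS}, 2019.
\bibitem{daniely} A. Daniely and E. Malach, ``Learning parities with neural networks,'' in \emph{NeurIPS}, 2020.
\bibitem{universum} J. Weston, R. Collobert, F. Sinz, L. Bottou, and V. Vapnik, ``Inference with the Universum,'' in \emph{ICML}, 2006.
\bibitem{ma} Y. Ma, V. Ganapathiraman, Y. Yu, and X. Zhang, ``Convex representation learning for generalized invariance in semi-inner-product space,'' in \emph{ICML}, 2020, arXiv:2004.12209.
\bibitem{alqallaf} F. Alqallaf, S. Van Aelst, V. J. Yohai, and R. H. Zamar, ``Propagation of outliers in multivariate data,'' \emph{Ann. Statist.}, vol. 37, 2009.
\bibitem{sdca} S. Shalev-Shwartz and T. Zhang, ``Stochastic dual coordinate ascent methods for regularized loss minimization,'' \emph{J. Mach. Learn. Res.}, vol. 14, 2013.
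\bibitem{odonnell} R. O'Donnell, \emph{Analysis of Boolean Functions}. Cambridge University Press, 2014.
\bibitem{bbl} S. Boucheron, O. Bousquet, and G. Lugosi, ``Theory of classification: A survey of some recent advances,'' \emph{ESAIM Probab. Stat.}, vol. 9, 2005.
\bibitem{hoeffding} W. Hoeffding, ``Probability inequalities for sums of bounded random variables,'' \emph{J. Amer. Statist. Assoc.}, vol. 58, 1963.
\bibitem{flat} T. A. Driscoll and B. Fornberg, ``Interpolation in the limit of increasingly flat radial basis functions,'' \emph{Comput. Math. Appl.}, vol. 43, 2002.
\bibitem{steinwart} I. Steinwart and A. Christmann, \emph{Support Vector Machines}. Springer, 2008.
\bibitem{bjm} P. L. Bartlett, M. I. Jordan, and J. D. McAuliffe, ``Convexity, classification, and risk bounds,'' \emph{J. Amer. Statist. Assoc.}, vol. 101, 2006.
\bibitem{alon} N. Alon, ``Tools from higher algebra,'' in \emph{Handbook of Combinatorics}. Elsevier, 1995.
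\end{thebibliography}

\appendices

\section{Loss functions and auxiliary facts}\label{a:facts}
The BCE loss is $\log(1+e^{-s})$, and the hinge loss is $\max\{0,1-s\}$. The smoothed hinge loss with parameter $\nu\in(0,1)$ equals $1-s-\nu/2$ for $s\le1-\nu$, equals $(1-s)^2/(2\nu)$ on $[1-\nu,1]$, and vanishes for $s\ge1$. For every admissible loss and every $|y|\le1$, the function $\mup(\cdot;y)$ is nonnegative, convex and $1$-Lipschitz, and $\mup(0;y)=\phi_0(0)$.

For functions on the cube, $\|\cdot\|_2$ and $\langle\cdot,\cdot\rangle$ refer to the uniform distribution. If $f$ has degree at most $j$, hypercontractivity~\cite[Ch.~9]{odonnell} gives
\begin{equation}\label{e:hyper}
\bE[f^4]\le9^j\|f\|_2^4,\qquad\|f\|_2\le e^j\,\bE|f| .
\end{equation}

Write $Z$ for a draw, including the clean versions and spike positions of its examples. The draws $Z_1,\dots,Z_N$ are identically distributed but dependent.

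\begin{lemma}\label{l:uniform}
Let $J(Z)\in\{0,1\}$, and let $\cG$ be a finite family of $[-1,1]$-valued functions of $Z$. Let $V=\log(2|\cG|)$. If the functions are $\pm1$-valued, $V\ge1$ may instead be any upper bound on their VC dimension. Let $\Delta_B$ be the supremum of
\[
\Big|\frac1N\sum_rJ(Z_r)\mup(F(Z_r);\ty_r)-\bE\big[J(Z)\mup(F(Z);\ty)\big]\Big|
\]
over $F=\sum_{h\in\cG}w_hh$ with $\|\w\|_1\le B$. Then $\bE[\Delta_B]\le C(1+B)\sqrt{V/\min\{n,N\}}$.
\end{lemma}

\emph{Proof.} For $j$ i.i.d.\ draws from any distribution, the corresponding expected supremum is at most $C(1+B)\sqrt{V/j}$. This follows from symmetrization, contraction, and the bound $C\sqrt{V/j}$ on the Rademacher average of $\cG$~\cite[Sec.~3]{bbl}. Applied conditionally on the real data with $j=N$, it bounds the deviation of the empirical mean from its conditional mean.

To treat the conditional mean, follow Hoeffding~\cite{hoeffding}. Permute the real examples at random, cut them into $\lfloor n/q\rfloor$ disjoint tuples, and attach independent weights. These draws are i.i.d., and their average has the same conditional mean given the real data. Jensen's inequality and the bound with $j=\lfloor n/q\rfloor$ finish the proof. \done

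The next lemma reduces both kernels in \eqref{e:kernels} to polynomials. For the RBF kernel, it is a quantitative instance of the flat limit~\cite{flat}.

\begin{lemma}\label{l:poly}
Under \eqref{e:sizes} and \eqref{e:kernels}, every $\rho$-minimizer $\hf$ admits a polynomial $\hp\in\cP_k$ such that $|\hf-\hp|\le C\rho$ on $[-d,d]^d$ and
\[
\hL(\hp)\le\hL(g)+C\rho(1+\|g\|_*)^2\qquad\text{for all }g\in\cP_k .
\]
\end{lemma}

\emph{Proof.} The RKHS of the polynomial kernel is $\cP_k$, and every monomial has norm at most one. Take $\hp=\hf$ and use $R[\hf]\le R[g]+\rho$.

For the RBF kernel, we use two facts from~\cite[Ch.~4]{steinwart}. The functions $e^{-\|\x\|^2/(2\sigma^2)}\x^\gamma/(\sigma^{|\gamma|}\sqrt{\gamma!})$ form an orthonormal basis. Also, every derivative of order $k+1$ of $f$ along a unit vector is bounded by $C\sigma^{-k-1}\|f\|_\kappa$.

The inequality $R[\hf]\le R[0]+1$ gives $\|\hf\|_\kappa\le C\rho^{-1/2}\sigma^k$. Let $\hp$ be the Taylor polynomial of $\hf$ of degree $k$ at the origin. On $[-d,d]^d$ we have $\|\x\|\le d^{3/2}$, so
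\[
|\hf-\hp|\le C\rho^{-1/2}d^{3(k+1)/2}/\sigma\le C\rho^{-1/2}/d\le C\rho .
\]
The function $f_g:=e^{-\|\x\|^2/(2\sigma^2)}g$ satisfies $\|f_g\|_\kappa\le\sqrt{k!}\,\sigma^k\|g\|_*$. On the same set, $|f_g-g|\le d^{k+3}\sigma^{-2}\|g\|_*\le\rho\|g\|_*$. Now use $R[\hf]\le R[f_g]+\rho$ and the Lipschitz property of the loss. \done

\section{Proof for Theorem~\ref{t:lower}}
The inputs, the chosen indices and the weights are independent of $S$. Condition on them and on any auxiliary randomness. Let $\cV$ be a space of functions on the cube determined by this information, and let $P_{\cV}$ be the orthogonal projection onto it. The parities are orthonormal, so
\begin{equation}\label{e:bessel}
\sum_S\|P_{\cV}\chi_S\|_2^2\le\dim\cV .
\end{equation}
If $f$ vanishes on the cube, then $\cE_S(f)=\err(f)=1$. Otherwise $1-\cE_S(f)=\langle f,\chi_S\rangle^2/\|f\|_2^2$, which is at most $\|P_{\cV}\chi_S\|_2^2$ when $f\in\cV$.

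For (i), let $\cV$ be the span of the $n+N$ kernel functions. For (iii), note that $\mup(s;y)=s^2-2ys+1$. The minimizer is therefore a linear function of $(y_1,\dots,y_n)$, and we let $\cV$ be its range.

For (ii), let $(e_i)$ be an orthonormal basis of the space used in (i), and normalize $\|f\|_2=1$. Let $Q(\z)$ be the subcube of $2^k$ points that agree with $\z$ outside $S$. Let $\partial_Sf(\z)$ be the average of $\chi_Sf$ over $Q(\z)$. Then $\|\partial_Sf\|_2^2=\sum_{T\supseteq S}\langle f,\chi_T\rangle^2$. Since every $e_i$ has degree at most $j$,
\[
\|\partial_Sf\|_2^2\le t_S:=\sum_i\|\partial_Se_i\|_2^2,\qquad\sum_St_S\le\binom jk(n+N).
\]
If $f$ makes no error on $Q(\z)$, then $\partial_Sf(\z)\ge2^{-k}|f(\z)|$. The Paley--Zygmund inequality and \eqref{e:hyper} give $\bP[|f|\ge1/2]\ge9^{-j}/2$. Markov's inequality gives $\bP[|\partial_Sf|\ge2^{-k-1}]\le4^{k+1}t_S$. Hence $Q(\z)$ contains an error with probability at least $9^{-j}/2-4^{k+1}t_S$. Multiply by $2^{-k}$ and average over $S$.

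For (iv), consider a tuple of at most $q$ real examples, and let $K$ be the set of coordinates where at least one of them has a spike. Partition $[d]$ into the singletons of $K$ and at most $2^q$ further blocks, according to the signs of the examples. Every convex combination $\x$ of the tuple is constant on each block. For any permutation-invariant kernel, $\kappa(\x,\cdot)$ is thus invariant under permutations within blocks. Its Fourier coefficient at a set of size $k$ depends only on the sizes of the intersections of that set with the blocks. Its degree-$k$ Fourier component therefore lies in a space of dimension at most $(2^q+|K|)^k$ that depends on the tuple alone.

The variable $|K|$ is binomial with mean at most $q$, so this dimension has expectation at most $C$. Sum these spaces either over all $q$-tuples, or over the $n$ single examples and the $N$ drawn tuples. The better choice gives a space $\cV$, independent of $S$ and $\kappa$, with $\bE[\dim\cV]\le C\min\{n^q,n+N\}$. It contains the degree-$k$ component $f_k$ of $f$. Finally,
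\[
|\langle f,\chi_S\rangle|=|\langle f_k,\chi_S\rangle|\le\|f\|_2\|P_{\cV}\chi_S\|_2,
\]
and \eqref{e:bessel} applies. \done

\section{Proof for Lemma~\ref{l:penalty}}
Put $m:=\lceil k/q\rceil$ and $|\gamma_T|:=\sum_{s\in T}\gamma_s$. All multi-indices have degree at most $k$. We write $\binom\gamma\beta:=\prod_s\binom{\gamma_s}{\beta_s}$. A term containing this factor is zero unless $\beta\le\gamma$ coordinatewise.

\emph{Step 1: every spike pattern is generated.}
For each $T\subseteq[d]$ with $|T|\le k$, fix a partition into possibly empty sets $T_1,\dots,T_q$ of size at most $m$. For $s\in T$, let $l(s)$ be the index of the part containing $s$. A draw has \emph{type $T$} if:
\begin{itemize}
\item for every $l$, its $l$th example has spikes exactly on $T_l$;
\item its first example is positive and the others are negative;
\item $\min_l\eta_l\ge1/(2q)$.
\end{itemize}
A draw has at most one type, and a draw with a type satisfies $1-|\ty|\ge1/q$. Let $N_T$ be the number of draws of type $T$, and let $\Av_T$ denote the average over them.

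Group the real examples by label and spike set $A$, considering only $|A|\le m$. Since $(1-\pi)^d\ge1/4$, such a group has expected size at least $nb\pi^{|A|}/4$. By \eqref{e:sizes}, Chernoff's bound and a union bound, every group has size at least $nb\pi^{|A|}/8$, except with probability $1/(3d)$.

Condition on clean examples and spike sets for which this holds. The amplitudes remain independent and uniform. Every group has size at least $n_0:=nb\pi^m/8\ge2q$, so a draw has type $T$ with probability at least $c\pi^{|T|}$. A second Chernoff bound gives, except with probability $1/(3d)$,
\begin{equation}\label{e:counts}
N_T\ge cN\pi^{|T|}\qquad\text{for all }T .
\end{equation}

\emph{Step 2: test functions for the coefficients.}
Let $\omega_0,\dots,\omega_k$ be the polynomials of degree at most $k$ such that $\bE[\omega_i(u)u^j]=\mathbf 1[i=j]$ for $0\le i,j\le k$, where $u$ is uniform on $[-1,1]$. They exist because the Gram matrix of the monomials is invertible.

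In a draw of type $T$, we have $\widetilde x_s=w_s+d\,\eta_{l(s)}u_s$ for $s\in T$, and $\widetilde x_s=w_s$ otherwise. Here the $u_s$ are the amplitudes, and $\w\in[-1,1]^d$ does not depend on them. For $\beta$ with $\supp\beta=T$, define
\[
\psi_\beta:=\prod_{s\in T}\eta_{l(s)}^{-\beta_s}\,\omega_{\beta_s}(u_s).
\]
Then $|\psi_\beta|\le C$. Expanding $\tx^\gamma$ and integrating over the amplitudes only, we get
\begin{equation}\label{e:extract}
\bE_u[\psi_\beta\,\tx^\gamma]=d^{|\beta|}\binom\gamma\beta\w^{\gamma-\beta}.
\end{equation}
Let $H_{\beta\gamma}$ be the mean of $\binom\gamma\beta\w^{\gamma-\beta}$ over the indices and weights of a draw conditioned to have type $T$. Then $H_{\beta\beta}=1$ and $|H_{\beta\gamma}|\le\binom\gamma\beta$.

Regard $H$ as a matrix acting on coefficient vectors. The matrix $H-I$ lowers the degree, so $(H-I)^{k+1}=0$. Its operator norm with respect to $\|\cdot\|_*$ is at most $2^k$, because $v_\beta\le v_\gamma$ for $\beta\le\gamma$ and $\sum_\beta\binom\gamma\beta=2^{|\gamma|}$. The finite Neumann series for $H^{-1}$ gives
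\begin{equation}\label{e:invert}
\|p\|_*\le C_k\|Hp\|_*,\qquad C_k:=\sum_{j=0}^k2^{kj}.
\end{equation}

\emph{Step 3: concentration.}
Put $\xi:=1/(2e4^kC_k)$. Fix $\beta$ and $\gamma$, and let $T=\supp\beta$. On draws of type $T$, the quantity $F:=d^{-|\gamma_T|}\psi_\beta\tx^\gamma$ is bounded by $C$. Let $U$ be its mean over a draw of type $T$, given all the real data. Types do not depend on amplitudes, so \eqref{e:extract} gives $\bE_u[U]=d^{|\beta|-|\gamma_T|}H_{\beta\gamma}$.

Let $r_i$ be the probability that a draw of type $T$ contains example $i$. Symmetry within the groups gives $r_i\le q/n_0$. Also $\sum_ir_i=q$, so $\sum_ir_i^2\le q^2/n_0$. Changing the amplitudes of example $i$ changes $U$ by at most $Cr_i$. By McDiarmid's inequality, $|U-\bE_u[U]|\le\xi/2$ except with probability $2e^{-cn_0}$.

Given the real data and the types, the draws of type $T$ are i.i.d. By Hoeffding's inequality, $|\Av_T[F]-U|\le\xi/2$ except with probability $2e^{-cN_T}$. By \eqref{e:sizes} and \eqref{e:counts}, both $n_0$ and $N_T$ exceed a large multiple of $\log d$. There are at most $(d+1)^{2k}$ pairs $(\beta,\gamma)$. Hence, except with a further probability $1/(3d)$, all pairs satisfy
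\begin{equation}\label{e:conc}
\big|d^{-|T|}\Av_T[\psi_\beta\tx^\gamma]-v_\beta H_{\beta\gamma}\big|\le\xi\,d^{|\gamma_T|-|T|}.
\end{equation}

\emph{Step 4: summation.}
Assume \eqref{e:counts} and \eqref{e:conc}, and take any $p\in\cP_k$. Define $t_\beta:=d^{-|T|}\Av_T[\psi_\beta\,p(\tx)]$ with $T=\supp\beta$. Each $T$ is the support of at most $2^k$ multi-indices. Moreover, for every $\gamma$,
\[
\sum_Td^{|\gamma_T|-|T|}\le\prod_{s=1}^d(1+d^{\gamma_s-1})\le e2^kv_\gamma .
\]
Thus \eqref{e:conc} and \eqref{e:invert} imply
\[
\sum_\beta|t_\beta|\ge\|Hp\|_*-e4^k\xi\|p\|_*\ge\frac{\|p\|_*}{2C_k}.
\]
Discard the draws without a type, whose losses are nonnegative. By \eqref{e:coercive}, \eqref{e:counts} and $|\psi_\beta|\le C$,
\[
\hL(p)\ge\frac\mu{2q}\sum_T\frac{N_T}N\Av_T|p(\tx)|\ge c\rho^k\sum_Td^{-|T|}\Av_T|p(\tx)|\ge c\rho^k\sum_\beta|t_\beta|\ge c\rho^k\|p\|_* .
\]
This proves the lemma. \done

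\section{Proof for Theorem~\ref{t:oracle}}\label{a:oracle}
Lemma~\ref{l:poly} with the zero polynomial gives $\hL(\hp)\le C$. On the event of Lemma~\ref{l:penalty}, it follows that $\|\hp\|_*\le B_0:=C\rho^{-k}$.

Let $J$ indicate that a draw contains no spike. Its mean is $\theta:=(1-\pi)^{qd}\ge\max\{4^{-q},1-q\rho\}$. The noise is independent of the clean data, so $\bE[J\mup(p(\tx);\ty)]=\theta L(p)$ for every fixed $p$.

Apply Lemma~\ref{l:uniform} to the at most $(d+1)^k$ functions $J\tx^\gamma$, with $B:=B_0+\|g\|_*$. By \eqref{e:sizes},
\[
\bE[\Delta_B]\le C(1+\|g\|_*)\,\rho^{-k}\sqrt{\rho/d}\le C\rho(1+\|g\|_*).
\]

Next let $W:=\frac1N\sum_r(1-J(Z_r))\mup(g(\tx_r);\ty_r)$. Let $K$ be the set of coordinates where a draw contains a spike. Each coordinate lies in $K$ independently with probability at most $q\pi$, and $|\tx^\gamma|\le d^{|\gamma_K|}$. Therefore
\[
\bE[(1-J)|\tx^\gamma|]\le\bE[d^{|\gamma_K|}]-\theta\le\prod_{s\in\supp\gamma}(1+q\rho\,d^{\gamma_s-1})-1+q\rho\le C\rho\,v_\gamma .
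\]
Since $\mup(s;y)\le\phi_0(0)+|s|$, this gives $\bE[W]\le C\rho(1+\|g\|_*)$.

Losses are nonnegative, so on the event of Lemma~\ref{l:penalty}, Lemma~\ref{l:poly} yields
\[
\theta L(\hp)\le\hL(\hp)+\Delta_B\le\theta L(g)+2\Delta_B+W+C\rho(1+\|g\|_*)^2 .
\]
Apply Markov's inequality to $2\Delta_B+W$ and divide by $\theta$. This proves the bound for $\hp$. The bound for $\hf$ follows from $|L(\hf)-L(\hp)|\le C\rho$. \done

Suppose now that the real examples are kept and $N\ge n/\rho$. Multiply the objective by $(N+n)/N\le2$. This changes $\lambda$ and the optimization tolerance by a factor of at most two, and leaves the extra term $\frac1N\sum_i\phi_0(y_if(\x_i))$. That term is nonnegative, is $1$-Lipschitz in the supremum norm, and is at most $\phi_0(0)$ at $f=0$. At $f=g$ its mean is at most $C\rho(1+\|g\|_*)$, so it can be absorbed into $W$. The same bound follows.

\section{Proof for Theorem~\ref{t:parity}}
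We identify a minimizer of $L$ over $\cP_k$ and then bound the growth of $L$ around it.

The function $\ell(t):=L(t\chi_S)$ is convex and differentiable, and it depends on neither $d$ nor $S$. It is coercive by \eqref{e:coercive}. Moreover,
\[
\ell'(0)=-\mu\,\bE[\ty\,\chi_S(\tz)]=-\mu\sum_l\bE[\eta_l^{k+1}]<0 .
\]
Hence $\ell$ has a minimizer $c_\star>0$. Put $p_\star:=c_\star\chi_S$. We claim that
\begin{equation}\label{e:stationary}
\bE\big[\mup'(p_\star(\tz);\ty)\,\tz^\gamma\big]=0\qquad\text{whenever }|\gamma|\le k .
\end{equation}
For the monomial $\chi_S$, this is the equation $\ell'(c_\star)=0$. Any other monomial of degree at most $k$ has an even exponent at some $s\in S$. Flip coordinate $s$ in all $q$ examples. This preserves the distribution and $\tz^\gamma$, and it negates both $p_\star(\tz)$ and $\ty$. Since $\mup'(-t;-y)=-\mup'(t;y)$, the claim follows.

Take $p\in\cP_k$ and write $r:=p-p_\star$. By \eqref{e:stationary}, $L(p)-L(p_\star)=\bE[G]$, where
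\[
G:=\mup(p(\tz);\ty)-\mup(p_\star(\tz);\ty)-\mup'(p_\star(\tz);\ty)\,r(\tz)\ge0 .
\]
Because $\ell'(0)\ne\ell'(c_\star)$, the derivative $\phi_0'$ is not constant on $[-c_\star,c_\star]$. For either loss, there is therefore an interval $I\subset(-c_\star,c_\star)$ of positive length on which $\phi_0''\ge c$.

Fix $s_0\in S$. Consider the event that, on the coordinates in $S$, the input $\z_{(2)}$ differs from $\z_{(1)}$ exactly at $s_0$, while every $\z_{(l)}$ with $l\ge3$ agrees with $\z_{(1)}$. This event has probability $2^{-k(q-1)}$ and is independent of $\z_{(1)}$. On it,
\[
p_\star(\tz)=c_\star\ty=c_\star y_{(1)}(1-2\eta_2).
\]
For each of the two values of $y_{(1)}$, choose a closed ball in the interior of the simplex on which this quantity lies in the middle third of $I$. Let $A$ be the event above together with the requirement that $\eta$ lies in the corresponding ball.

On $A$ we have $1+\ty\ge c$, so $\mup(\cdot;\ty)$ is $c$-strongly convex on $I$. It follows that $G\ge c\,\Psi(|r(\tz)|)$ on $A$, where $\Psi(t):=\sqrt{1+t^2}-1$.

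For fixed examples, $r(\tz)$ is a polynomial of degree at most $k$ in $\eta$. All norms on this finite-dimensional space are equivalent. Hence the integral of $|r(\tz)|$ over the ball, under the Dirichlet distribution, is at least $c|r(\z_{(1)})|$. By \eqref{e:hyper},
\[
\bE[\mathbf 1_A|r(\tz)|]\ge c\,\bE|r(\z_{(1)})|\ge c\|r\|_2 .
\]
The function $\Psi$ is convex and increasing on $[0,\infty)$, with $\Psi(0)=0$. Jensen's inequality therefore gives
\[
L(p)-L(p_\star)\ge c\,\Psi(c\|p-p_\star\|_2).
\]
Apply the bound for $\hp$ from Appendix~\ref{a:oracle} with $g=p_\star$, noting that $\|p_\star\|_*=c_\star$. When $\rho\le c\delta$, we obtain $\|\hp-p_\star\|_2^2\le C\rho/\delta$. Since $|\hf-\hp|\le C\rho$, the same bound holds for $\hf$. The bound on $\cE_S$ follows by rescaling, and the bound on the error rate follows from Markov's inequality. \done

\section{Proof for Theorem~\ref{t:margin}}
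Let $a\in(0,1]$. Until the last paragraph, constants do not depend on $a$. We first prove that
\begin{equation}\label{e:calib}
\bP_D\big[yp(\z)\le\phi_0(0)/4\big]\le C_0L(p)\qquad\text{for all }p\in\cP_k .
\end{equation}
Fix $q$ clean examples with $y_{(1)}p(\z_{(1)})\le\phi_0(0)/4$ and $y_{(2)}\ne y_{(1)}$. Given the first example, the second condition has probability at least $b$. It thus suffices to show that the loss, averaged over $\eta$, is at least $c$. Let $P(\eta):=p(\tz)$, and let $\Lambda$ be the maximum of $|P|$ on the simplex. There are two cases.
\begin{itemize}
\item Suppose that $\Lambda\ge a^{1-q}$. The Dirichlet density is at least $\Gamma(qa)/\Gamma(a)^q\ge ca^{q-1}$. On the region $\min_l\eta_l\ge1/(2q)$, we have $1-|\ty|\ge1/q$. By equivalence of norms, the Lebesgue integral of $|P|$ over this region is at least $c\Lambda$. By \eqref{e:coercive}, the average loss is at least $ca^{q-1}\Lambda\ge c$.
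\item Suppose that $\Lambda<a^{1-q}$. By equivalence of norms, $P$ is $Ca^{1-q}$-Lipschitz. Thus $y_{(1)}P(\eta)\le\phi_0(0)/2$ whenever $1-\eta_1\le r:=ca^{q-1}\le1/2$. For such $\eta$, the loss is at least $\eta_1\phi_0(y_{(1)}P(\eta))\ge\phi_0(0)/4$. Since $1-\eta_1\sim\mathrm{Beta}((q-1)a,a)$ and $a^a\ge e^{-1/e}$,
\[
\bP[1-\eta_1\le r]\ge\frac{\Gamma(qa)}{\Gamma(a)\,\Gamma((q-1)a+1)}\,r^{(q-1)a}\ge c .
\]
\end{itemize}
This proves \eqref{e:calib}.

Next we bound the risk of $tg$ for $t>0$. We have $\mup(s;\ty)=\sum_l\eta_l\phi_0(y_{(l)}s)$ and $|g(\tz)-g(\z_{(l)})|\le2kB(1-\eta_l)$. Also $\sum_l\bE[\eta_l(1-\eta_l)]=(q-1)a/(qa+1)\le qa$. Hence
\[
L(tg)\le\phi_0(t)+2kBt\,qa .
\]

Choose $t$, and then $a$, so that $C_0L(tg)\le\epsilon/2$. With $a$ now fixed, choose $\rho_0$ so small that two conditions hold for $\rho\le\rho_0$: the excess term in Theorem~\ref{t:oracle} for the comparator $tg$ is at most $\epsilon/(2C_0)$, and $|\hf-\hp|\le\phi_0(0)/4$ in Lemma~\ref{l:poly}. With probability at least $1-\delta-1/d$, inequality \eqref{e:calib} and the bound for $\hp$ from Appendix~\ref{a:oracle} give $\err(\hf)\le C_0L(\hp)\le\epsilon$. \done

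\section{Proof for Theorem~\ref{t:vc}}
\emph{Part (i).} The RKHS consists of the functions $f_{\w}:=\sum_hw_h\Phi_h$, with $\|f_{\w}\|_\kappa\le\|\w\|_1$. On the cube, $f_{\w}=\sum_hw_hh$. If the two inputs of a draw are distinct, then $t(\tx)=|\eta_1-\eta_2|$. If they are equal, then $t(\tx)=1$.

By Chernoff's bound and a union bound, two things hold with probability at least $1-\delta/2$. First, each label occurs in at least $bn/2$ real examples. Second, for every $h\in\cG$, at least $c\rho N/|\cG|$ draws have opposite labels and $|\eta_1-\eta_2|\in I_h$. Such a draw has distinct inputs, so $f_{\w}(\tx)=|\cG|w_h$. It also has $|\ty|<\tau\le1-c$, because $\rho\le1/2$. By \eqref{e:coercive},
\[
\hL(f_{\w})\ge c\rho\|\w\|_1\qquad\text{for all }\w .
\]
Since $R[\hf]\le\phi_0(0)+1$, the coefficients of $\hf$ have $\ell_1$ norm at most $B:=C/\rho$.

Let $J:=\mathbf 1[|\eta_1-\eta_2|\ge\tau]$, and let $\z$ be the input of the draw that has the larger weight. If $J=1$, then $f_{\w}(\tx)=f_{\w}(\z)$. The input $\z$, the other example and the weights are independent, and $\mup$ is affine in its label. Writing $h_\star$ for the target, we obtain
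\[
\bE[J\mup(f_{\w}(\tx);\ty)]=(1-\rho)A(f_{\w}),\qquad A(f):=\bE_D[\mup(f(\z);\bar y(\z))],
\]
where
\[
\bar y(\z):=\vartheta h_\star(\z)+(1-\vartheta)\bE_D[y],\qquad\vartheta:=\bE[\max\{\eta_1,\eta_2\}\mid J=1].
\]
Because $\rho\le1/2$, we have $1/2+c\le\vartheta\le1-c$. Together with $|\bE_D[y]|\le1-2b$, this gives $c_1\le h_\star(\z)\bar y(\z)\le1-c_1$ for a constant $c_1>0$.

The function $\bar y$ takes two values, determined by $h_\star$. For each of them, \eqref{e:coercive} shows that $\mup(\cdot;\bar y)$ has a minimizer bounded by $C$. Hence some $f_\star=f_{\w_\star}$, using only the features $1$ and $h_\star$ and having $\|\w_\star\|_1\le C$, minimizes the integrand of $A$ pointwise.

We now use the usual calibration argument~\cite{bjm}. Suppose that $\bar y\ge c_1$; the other case is symmetric. For $s\le0$, convexity gives $\mup(s;\bar y)\ge\phi_0(\bar ys)\ge\phi_0(0)$. For a small constant $s>0$, we have $\mup(s;\bar y)\le\mup(s;c_1)\le\phi_0(0)-c$, because $\mup'(0;c_1)=-\mu c_1$. Therefore
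\begin{equation}\label{e:calib2}
\err(f)\le C\,(A(f)-A(f_\star)).
\end{equation}

Apply Lemma~\ref{l:uniform} to the functions $Z\mapsto h(\z)$, $h\in\cG$, whose VC dimension is at most $V+1$. Enlarge $B$ so that it exceeds $\|\w_\star\|_1$. Since $V\le\log_2|\cC|$, the hypotheses ensure $\min\{n,N\}\ge V/\rho^4$, and so $\bE[\Delta_B]\le C\rho$.

Let $W$ be the contribution of the draws with $J=0$ to $\hL(f_\star)$. Whether or not the two inputs coincide, averaging over the weights gives $\bE[(1-J)|f_{\w}(\tx)|]\le\rho\|\w\|_1$. Hence $\bE[W]\le C\rho$. From $R[\hf]\le R[f_\star]+\rho$, we get
\[
(1-\rho)\,(A(\hf)-A(f_\star))\le2\Delta_B+W+C\rho .
\]
By Markov's inequality and \eqref{e:calib2}, $\err(\hf)\le C\rho/\delta$ with overall probability at least $1-\delta$. Taking $\rho=c\epsilon\delta$ proves (i).

\emph{Part (ii).} We use Warren's bound in the following form~\cite{alon}: if $j\ge l$, then $j$ real polynomials of degree at most two in $l$ variables realize at most $(16ej/l)^l$ sign patterns in $\{-1,0,1\}^j$.

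Put $Q:=2^d$. The entries of a $Q\times Q$ matrix of rank at most $r\le Q/2$ are quadratic polynomials in $2rQ$ variables. Such matrices therefore have at most $(8eQ/r)^{2rQ}$ sign patterns. By Hoeffding's inequality, a uniformly random $\pm1$ matrix agrees with a given pattern in at least $0.51Q^2$ entries with probability at most $\exp(-2\cdot10^{-4}Q^2)$. For $r=\lfloor cQ\rfloor$ with a small absolute constant $c$, a union bound yields a $\pm1$ matrix that agrees with every such pattern in fewer than $0.51Q^2$ entries. Take its rows as the targets.

Condition on the inputs, the kernel and any auxiliary randomness. The predictors for the $Q$ targets lie in one space of dimension at most $n\le r$. Their values on the cube thus form a matrix of rank at most $r$, and their average error rate is at least $0.49$. \done

\end{document}
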